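# The Cost of Precision for Fuzzy $K$-Means on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, the $K$-means problem is solved exactly by a simple dynamic program. Blömer, Brauer, and Bujna showed that its fuzzy counterpart cannot be solved by radicals there, which leaves open whether good numerical solutions are cheap. We show that they are not, and we nearly determine their cost. For every fixed fuzzifier, weighted fuzzy $K$-means on the line is NP-hard. Under the Exponential Time Hypothesis (ETH), a $(1+\epsilon)$-approximation cannot be computed in time $2^{o(\log^2(1/\epsilon))}$ times a polynomial. In particular there is no FPTAS, and this remains true for unweighted sets of polynomially bounded integers. The quasi-polynomial form of the bound is inherent. We give a deterministic algorithm that, for $N$ points, any $K$, and $\epsilon\le 1/N$, runs in time $N^{O(\log^2(1/\epsilon))}$ times a polynomial. Under ETH, this exponent is optimal up to a factor $O(\log\log(1/\epsilon))$.

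## 1 Introduction

Clustering scalar data, such as the gray levels of an image, is usually considered easy. Optimal hard clusters are intervals, so the two sides of a cluster boundary can be treated independently. In a fuzzy clustering, every mean affects every point, and no such boundary exists. We ask how much information can pass from one part of the line to another. Roughly speaking, at a precision of $b$ bits the answer is $b^2$ bits, and all of them can be used to encode a hard problem.

### 1.1 Fuzzy $K$-Means

Fix a rational fuzzifier $m>1$. All constants may depend on $m$. We abbreviate
$$\theta=m-1,\qquad p=2/\theta,\qquad q=p+1 .$$

**Problem 1 (Fuzzy $K$-means on the line).** The input is a set $X$ of $N$ rational points with rational weights $w_x>0$, and an integer $K\ge1$. The task is to choose means $\mu_1,\dots,\mu_K\in\mathbb R$ and memberships $r_{xk}\ge0$ with $\sum_k r_{xk}=1$ that minimize
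$$\sum_{x\in X}\sum_{k=1}^K w_x\,r_{xk}^m\,(x-\mu_k)^2 .$$

We write $\phi^{OPT}$ for the minimum and $\langle X\rangle$ for the binary length of the input.

The *potential* of a multiset $C\subset\mathbb R$ is $V_C(x)=\sum_{\mu\in C}|x-\mu|^{-p}$. For given means $C$, the best memberships are proportional to $|x-\mu_k|^{-p}$ (see [1]). Substituting them gives the cost
$$\phi_X(C)=\sum_{x\in X}w_x\,V_C(x)^{-\theta}, \tag{1}$$
where a point that coincides with a mean contributes $0$. A *$(1+\epsilon)$-approximation* is a multiset $C$ of $K$ rational means with $\phi_X(C)\le(1+\epsilon)\phi^{OPT}$.

### 1.2 Related Work

Our starting point is the paper of Blömer, Brauer, and Bujna [1]. They prove that the optimal fuzzy $2$-means of six integers need not be expressible by radicals, and they contrast this with the tractability of $K$-means and $K$-median on the line. They also give approximation schemes. For unweighted points on the line, their Theorem 3 has runtime $N(\log N)^K(1/\epsilon)^{O(K^2\log K)}$. Their later coreset-based scheme [2] is still exponential in $K$.

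Little is known about lower bounds. Brauer [4] proves PLS-hardness of single-swap search for a discrete variant. Huleihel, Mazumdar, and Pal [11] treat NP-hardness as a conjecture, and we know of no published proof in any dimension.

For hard clusterings, the line is easy [17]. In each dimension $D\ge2$, approximating discrete $K$-means takes time $2^{\Omega(\epsilon^{-(D-1)})}$ under Gap-ETH [5]. Long-range interactions alone do not make the line hard: choosing a subset of minimum Riesz energy is polynomial on the line [6], although it is NP-hard in the plane [7]. Like our reduction, the one in [7] uses small two-state gadgets and expands their potentials.

Our reduction passes through a relative of Moments Subset Sum, whose NP-hardness was proved by Gandikota, Ghazi, and Grigorescu [8] (see [16] for recent related work). We need two additional features: a constant-factor gap in the number of matched moments, and numbers with only $O(\sqrt s)$ bits for a formula of size $s$.

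Several of our tools are classical. Reduction modulo primes is a standard way to study vanishing moments (see, e.g., [3]). We derandomize a random routing in the manner of Raghavan [14]. Our algorithm combines the expansions of the fast multipole method [10] with the trimming of dynamic programs [12]. Its first step, a grid of candidate means, follows the strategy of [1].

### 1.3 Overview

Section 2 states our results. Section 3 presents the main tools, and Section 4 outlines how they are combined. Section 5 lists open questions. Section 6 contains complete proofs of all statements.

## 2 Our Contribution

### 2.1 Complexity

Our main result is a reduction with linearly many points whose numbers are very short.

**Theorem 1.** *There are a constant $c$ and a deterministic polynomial-time algorithm that maps a 3-CNF formula with $s$ clauses to an instance $(X,K)$ of Problem 1 and an integer $\Theta\ge1$ with the following properties.*

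1. *We have $K\le N\le cs$, and all points and weights are positive integers of at most $c\sqrt s$ bits.*
2. *If the formula is satisfiable, then $\phi^{OPT}\le\Theta$.*
3. *Otherwise, $\phi^{OPT}\ge(1+2^{-c\sqrt s})\,\Theta$.*

By the sparsification lemma [13], ETH implies that no deterministic algorithm decides 3-CNF formulas with $s$ clauses in time $2^{o(s)}$. All algorithms below are deterministic.

**Corollary 1.** *Fuzzy $K$-means on the line is NP-hard. Under ETH, no algorithm computes $(1+\epsilon)$-approximations for all $\epsilon\le1/N$ in time*
$$2^{o(N)}\cdot2^{o(\log^2(1/\epsilon))}\cdot\langle X\rangle^{O(1)}\qquad\text{or}\qquad N^{o(\log^2(1/\epsilon)/\log\log(1/\epsilon))}\cdot\langle X\rangle^{O(1)} .$$

The same bounds hold in every dimension, since projecting the means onto a line that contains the data does not increase the cost.

### 2.2 Approximation Algorithms

The second bound of Corollary 1 is attained up to the $\log\log$ factor.

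**Theorem 2.** *Given an instance of Problem 1 and $\epsilon\in(0,1]$, a $(1+\epsilon)$-approximation can be computed in time $N^{O(\log^2(N/\epsilon))}\cdot\langle X\rangle^{O(1)}$.*

The quasi-polynomial behavior is not caused by weights or large numbers.

**Corollary 2.** *There is a constant $c'$ with the following property. Consider the task of computing a $(1+N^{-c'})$-approximation for an unweighted set of $N$ distinct integers in $[1,N^{c'}]$. It can be solved in time $N^{O(\log^2N)}$. Under ETH, it cannot be solved in time $2^{o(K)}N^{o(\log N)}$.*

These results show how far Theorem 3 of [1] can be improved on the line. As long as the dependence on $N$ and $1/\epsilon$ is polynomial, an exponential dependence on $K$ is unavoidable under ETH. It disappears once quasi-polynomial time is allowed.

## 3 Our Main Techniques

### 3.1 Relating Fuzzy Clustering to Least Squares

**Definition 1 (Potential Matching).** A *matching instance of height $B$*, for an integer $B\ge2$, consists of

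- disjoint nonempty sets $Y$ of *sites* and $Z$ of *sensors*, both contained in $\frac1B\mathbb Z\cap[-B,B]$,
- an integer $k$ with $1\le k<|Y|$, and
- a *target* $t_z\in[0,V_Y(z)]$ and a *tolerance* $\tau_z\in[1/B,B]$ for each $z\in Z$.

For $S\subseteq Y$ let
$$E(S)=\sum_{z\in Z}\Big(\frac{V_S(z)-t_z}{\tau_z}\Big)^2,\qquad\text{and let}\qquad E^*=\min_{|S|=k}E(S).$$

**Proposition 1.** *For every matching instance there are an explicit set $X$ of $2|Y|+|Z|$ points with real weights and an explicit number $\Phi>0$ such that, for $K=|Y|+k$,*
$$\Phi+E^*-1\ \le\ \phi^{OPT}\ \le\ \Phi+2^{m+1}E^*+1 .$$
*The points lie in $[-2B,2B]$ and have a common denominator $B^{O(1)}$. The weights, their inverses, $\Phi$, and $\phi^{OPT}$ are at most $B^{O(1)}$.*

*Idea of the proof in Section 6.2.* Each site becomes a tight pair of points, which receives one or two means. By (1), the cost of a sensor is a convex function of its potential. The linear part of this function is a sum over sites, so the weights of the pairs can cancel it. The quadratic part remains.

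### 3.2 Encoding Formulas with Short Numbers

The usual reduction to Subset Sum writes $s$ constraints into one number with $\Theta(s)$ bits. We spread them over $O(\sqrt s)$ values of a polynomial, each with $O(\sqrt s)$ bits. A site has only one position, so each variable may influence only one of these values.

**Proposition 2.** *From a 3-CNF formula with $s$ clauses one can compute in polynomial time*

- *an integer $d=\Theta(\sqrt s)$,*
- *binary variables $\xi_1,\dots,\xi_M$ with $M=O(d^2)$, each with a* home *$i(v)\in\{0,\dots,4d\}$, and*
- *affine forms $f_0,\dots,f_{4d}$ with integer coefficients of absolute value $2^{O(d)}$, where $f_i$ involves only variables with home $i$,*

*such that the following holds. Let $f^\xi$ be the polynomial of degree at most $4d$ with $f^\xi(i)=f_i(\xi)$ for all $i$. If the formula is satisfiable, then $\deg f^\xi\le d$ for some $\xi\in\{0,1\}^M$. Otherwise, $\deg f^\xi>2d$ for all $\xi\in\{0,1\}^M$.*

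*Idea of the proof in Section 6.3.* An integer-valued polynomial $f$ satisfies $f(i)\equiv f(i+\pi)\pmod\pi$ for every prime $\pi>\deg f$. This gives $\Theta(d^2/\log d)$ pairs of values that share $\Theta(\log d)$ bits each. We route the formula through these pairs.

Distant sensors can detect the gap in the degree.

**Proposition 3.** *For large $d$, the forms of Proposition 2 yield an explicit matching instance of height $2^{O(d)}$ with $|Y|,|Z|=O(d^2)$. If the formula is satisfiable, then $E^*\le|Z|$. Otherwise, $E^*\ge4^d$.*

### 3.3 Compressing Potentials

In the other direction, the interaction between separated sets is described by few numbers.

**Lemma 1.** *Let $r>0$, $N\ge2$, and $\delta\in(0,1/2)$. Let $I$ be a closed interval of length at most $2Nr$. There are $h=O(\log N\log(1/\delta))$ pairs of functions $\alpha_j,\beta_j$ such that, for all $u\in I$ and all $v$ with $\operatorname{dist}(v,I)\ge r$,*
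$$|\alpha_j(u)|\le1,\qquad|\beta_j(v)|\le\operatorname{dist}(v,I)^{-p},$$
$$\Big||u-v|^{-p}-\sum_{j=1}^h\alpha_j(u)\beta_j(v)\Big|\le\delta\operatorname{dist}(v,I)^{-p}.$$
*For rational data, the values $\alpha_j(u)$ are rational and computable in polynomial time.*

## 4 Proof Sketches

### 4.1 The Reduction (Theorem 1)

We represent each variable of Proposition 2 by two sites close to its home. Their distance is proportional to the variable's coefficient, multiplied by an alternating binomial coefficient. From far away, the choice of sites then looks like a row of dipoles of strengths $(-1)^i\binom{4d}{i}f_i(\xi)$.

If $\deg f^\xi\le d$, the first $3d$ moments of this row vanish. If $\deg f^\xi>2d$, one of the first $2d$ moments does not. At a distance of about $L$ times the length of the row, the potentials in the two cases differ by a factor $L^d/2^{O(d)}$. Hence a constant $L$ suffices, and all numbers keep $O(d)$ bits. Proposition 1 converts the result into a clustering instance.

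### 4.2 The Dynamic Program (Theorem 2)

We merge the input points in single-linkage order. Each group that arises is separated from the other points by at least a $1/N$ fraction of its diameter. By Lemma 1, its interaction with the rest of a solution is described by $O(\log N\log(N/\epsilon))$ numbers with $O(\log(N/\epsilon))$ bits each. We keep one partial solution per description.

## 5 Future Work & Open Problems

Corollary 2 leaves a gap between the exponents $\log N$ and $\log^2N$. Our NP-hardness proof uses weights written in binary. For unweighted points on the line we obtain only the superpolynomial bound of Corollary 2, and we do not know whether exact optimization is NP-hard there. Finally, our lower bounds concern small $\epsilon$. They do not address the conjecture of [1] about constant $\epsilon$ in unbounded dimension.

## 6 Full Proofs

Auxiliary symbols are local to the subsection that introduces them.

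### 6.1 Preliminaries

Since $p\theta=2$, a multiset $C$ of $K$ means satisfies (cf. [1, Lemma 1])
$$K^{-\theta}\operatorname{dist}(x,C)^2\le V_C(x)^{-\theta}\le\operatorname{dist}(x,C)^2. \tag{2}$$
Moreover, $V_C(x)^{-\theta}$ is nondecreasing and homogeneous of degree $2$ in the distances from $x$ to the means. We refer to this as *homogeneity*.

For a polynomial $f$ of degree at most $n$, the $n$-th finite difference gives
$$\sum_{i=0}^n(-1)^i\binom ni f(a+i)=0\quad\Longleftrightarrow\quad\deg f<n. \tag{3}$$
An odd prime $\pi$ divides $\binom\pi i$ for $0<i<\pi$. So if $\deg f<\pi$ and $f(a),\dots,f(a+\pi)$ are integers, then
$$f(a)\equiv f(a+\pi)\pmod\pi. \tag{4}$$

### 6.2 Simulating Potential Matching (Proof of Proposition 1)

**Construction.** Let $\psi(v)=v^{-\theta}$ and $v_z=V_Y(z)$. Define
$$w_z=\frac{2(2v_z)^{m+1}}{m(m-1)\tau_z^2},\qquad G(S)=\sum_{z\in Z}w_z\,\psi\big(v_z+V_S(z)\big).$$
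Thus $G(S)$ is the cost of the sensors when each site in $S$ carries two means and each other site carries one.

Both $v_z+V_S(z)$ and $v_z+t_z$ lie in $[v_z,2v_z]$. On this interval, $\frac12w_z\psi''$ lies between $\tau_z^{-2}$ and $2^{m+1}\tau_z^{-2}$. Taylor's theorem at $v_z+t_z$ therefore gives
$$G(S)=\Phi_0-\sum_{y\in S}h_y+H(S),\qquad E(S)\le H(S)\le2^{m+1}E(S), \tag{5}$$
where
$$\Phi_0=\sum_zw_z\big(\psi(v_z+t_z)-t_z\psi'(v_z+t_z)\big)>0,\qquad h_y=-\sum_zw_z\psi'(v_z+t_z)|z-y|^{-p}>0 .$$

Put $h=\sum_yh_y$, $W=h+G(\emptyset)+3$, and $g_y=W-h_y\ge3$. Define
$$\Psi(S)=G(S)+\sum_{y\notin S}g_y,\qquad\Phi=\Phi_0+(|Y|-k)W-h>0 .$$
For $|S|=k$, equation (5) and the monotonicity of $G$ yield
$$\Psi(S)=\Phi+H(S)\qquad\text{and}\qquad\Psi(S)\le\Psi_{\max}:=(|Y|-k)W+G(\emptyset). \tag{6}$$
All quantities defined so far, as well as $K$ and $1/w_z$, are at most $B^{O(1)}$.

Let $\rho=B^{-c_0}$ and $\delta=\rho^2$. Let $\omega$ be the largest deviation from $1$ among the numbers $(1+B\delta)^2$, $(1-B\rho)^2$, and $(1+K(4\rho)^p)^{-\theta}$. We choose the integer constant $c_0$ so large that
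$$\rho<\frac1{2B},\qquad\frac{K^{-\theta}}{4\delta}>\Psi_{\max}+1,\qquad\omega\cdot\big(|Y|W+G(\emptyset)\big)\le1. \tag{7}$$
The set $X$ contains each sensor $z$ with weight $w_z$. For each site $y$, it contains the *pair* $y-\delta,y+\delta$, both points with weight $g_y/(2\delta^2)$.

By (5) and (6), it suffices to show that $\phi^{OPT}$ differs from $\min_{|S|=k}\Psi(S)$ by at most $1$.

**Upper bound.** Let $|S|=k$. Place means at $y\pm\delta$ for $y\in S$, and at $y$ for $y\notin S$. These are $K$ means. The pairs in $S$ cost nothing, and by (2) any other pair costs at most $g_y$. Since $|z-y|\ge1/B$, homogeneity bounds the cost of the sensors by $(1+B\delta)^2G(S)$. By (7), $\phi^{OPT}\le\Psi(S)+1$.

**Lower bound.** Let $C$ consist of $K$ means with $\phi_X(C)\le\Psi_{\max}+1$. Let $\kappa_y$ be the number of means in $[y-\rho,y+\rho]$. These intervals are disjoint. A mean outside the interval of $y$ has distance at least $\rho/2$ from $y\pm\delta$.

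If $\kappa_y=0$, then by (2) the pair of $y$ costs at least $K^{-\theta}/(4\delta)$, contradicting (7). So $\kappa_y\ge1$ for all $y$, and $S=\{y:\kappa_y\ge2\}$ has at most $k$ elements.

Suppose $\kappa_y=1$, and let $\mu$ be the mean in the interval of $y$. Put $a_\pm=\min\{|y\pm\delta-\mu|,2\delta\}$. Then
$$V_C(y\pm\delta)\le a_\pm^{-p}+K(\rho/2)^{-p}\le a_\pm^{-p}\big(1+K(4\rho)^p\big).$$
We have $a_++a_-\ge2\delta$ and hence $a_+^2+a_-^2\ge2\delta^2$. So this pair costs at least $(1-\omega)g_y$.

If $|S|<k$, summing over $y\notin S$ and using (7) gives
$$\phi_X(C)\ge(|Y|-k+1)W-h-1=\Psi_{\max}+2,$$
a contradiction. Thus $|S|=k$. This accounts for all $K$ means: exactly two lie near each site in $S$, and one lies near each other site. By homogeneity, the sensors cost at least $(1-B\rho)^2G(S)$. Altogether, $\phi_X(C)\ge(1-\omega)\Psi(S)\ge\Psi(S)-1$. ∎

### 6.3 Routing Through Primes (Proof of Proposition 2)

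Let $\Gamma_d$ be the graph on $\{0,\dots,4d\}$ that has an edge $e=\{i,i+\pi\}$ for every $0\le i\le d$ and every prime $\pi\in(2d,3d]$. We write $\pi_e=\pi$. The graph is bipartite with left side $\{0,\dots,d\}$. Distinct edges at a vertex have distinct primes. By Chebyshev's bounds, the maximum degree is $\Delta=O(d/\log d)$, and the product of all these primes is at most $4^{3d}$.

Let $U$ be the set of even integers in $[0.4d,0.6d]$, and $U'$ the set of odd integers in $[2.9d,3.1d]$.

We use the following form of Vinogradov's three primes theorem.

**Lemma 2 (see [9, Corollary 1.7 and (1.8)]).** *For all large $d$ and uniformly in odd $h\in[2.3d,2.7d]$, there are $\Omega(d^2/\log^3d)$ pairs of primes $\pi,\pi'\in[h-0.1d,h+0.1d]$ for which $\pi+\pi'-h$ is prime.*

In the notation of [9], this is the system $(n_1,n_2,n_1+n_2-h)$, which has complexity one. Its archimedean factor is $(0.2d)^2$. Its local factor is $2$ at the prime $2$, and at least $1-(r-1)^{-2}$ at each odd prime $r$.

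Let $i\in U$ and $j\in U'$, and apply the lemma with $h=j-i$. Then $j-\pi'\in[0.3d,0.7d]$, and all three primes lie in $[2.1d,2.9d]$. So $(i,\ i+\pi,\ j-\pi',\ j)$ is a walk in $\Gamma_d$. Hence $i$ and $j$ are joined by $\Omega(d^2/\log^3d)$ walks of length three.

**Lemma 3 (Routing).** *There is a constant $\gamma>0$ such that the following holds for large $d$. Let $H$ be a bipartite graph with maximum degree at most three and at most $\gamma d^2$ edges. In polynomial time one can map the two sides of $H$ to $U$ and $U'$, and choose for each edge of $H$ a walk of length three between the images of its ends, such that each edge of $\Gamma_d$ lies on at most $\frac14\log_3d$ of the chosen walks.*

*Proof.* Choose the images independently and uniformly. Then choose each walk independently and uniformly among those with the required ends.

For a fixed edge of $H$, any particular walk is chosen with probability $O(\log^3d/d^4)$. An edge $e$ of $\Gamma_d$ lies on at most $3\Delta^2$ walks of length three that start on the left side. So the chosen walk contains $e$ with probability at most $c_1\ln d/d^2$, for a constant $c_1$.

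By König's theorem, we can split the edges of $H$ into three matchings. Let $R_{e,t}$ count the edges of the $t$-th matching whose walk contains $e$. This is a sum of independent indicators. With $\Lambda=3^{48}$ and $\gamma=1/(c_1\Lambda)$,
$$\mathbb E\big[\Lambda^{R_{e,t}}\big]\le\exp(\Lambda\gamma c_1\ln d)=d .$$
Hence $\mathbb E\sum_{e,t}\Lambda^{R_{e,t}}\le3(d+1)d^2\le d^4$.

Fix the images and then the walks one at a time, never increasing the conditional expectation of this sum. Each term of that expectation is a product over a matching, and each factor can be computed by enumeration in polynomial time. In the end $R_{e,t}\le4\log_\Lambda d$ for all $e$ and $t$. So $e$ lies on at most $12\log_\Lambda d=\frac14\log_3d$ walks. ∎

**From the formula to equations.** We use the standard reduction to one-in-three satisfiability, a problem due to Schaefer [15]. Read literals as affine forms in binary variables. A clause $a\vee b\vee c$ holds if and only if four new binary variables can satisfy
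$$(1-a)+u_1+u_2=1,\qquad b+u_2+u_3=1,\qquad(1-c)+u_3+u_4=1 .$$
Give each occurrence of a variable its own copy, and chain the copies by equalities. The variable–equation incidence graph $H$ then has maximum degree at most three and at most $27s$ edges. Apply Lemma 3 with a sufficiently large $d=\Theta(\sqrt s)$, mapping the variables to $U$. The image of a variable is its home.

Consider an incidence of a variable with an equation, and let $(i_0,i_1,i_2,i_3)$ be its walk. Introduce three new copies of the variable with homes $i_1,i_2,i_3$. Equate each copy with its predecessor, and assign this equality to the corresponding edge of the walk. In the original equation, replace the variable by its last copy. After doing this for all incidences, assign each original equation to the last edge of one of its walks.

The new system has $M_0=O(d^2)$ variables and is solvable if and only if the formula is satisfiable. An equation assigned to an edge involves only variables whose homes are ends of that edge. Each walk accounts for at most four equations, so each edge receives at most $\log_3d$ equations.

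**From equations to forms.** Let $\ell_0=0,\dots,\ell_{t-1}=0$ be the equations assigned to $e=\{i,j\}$, where $i<j$. Put $\Lambda_e=\sum_r3^r\ell_r$. On binary inputs we have $|\ell_r|\le2$, so $|\Lambda_e|<3^t\le d<\pi_e$. Also, $\Lambda_e\ne0$ whenever some $\ell_r\neq0$, because the first nonzero $\ell_r$ is not divisible by $3$. Therefore
$$\Lambda_e\equiv0\pmod{\pi_e}\quad\Longleftrightarrow\quad\text{all equations assigned to $e$ hold}. \tag{8}$$
Write $\Lambda_e=\Lambda_{e,i}-\Lambda_{e,j}$, where the two integer affine forms involve only variables with home $i$ and home $j$, respectively.

For a vertex $i$, let $P_i=\prod_{e\ni i}\pi_e\le4^{3d}$. The Chinese remainder theorem gives an affine form $g_i$ in the variables with home $i$, with coefficients in $[0,P_i)$, such that $g_i\equiv\Lambda_{e,i}\pmod{\pi_e}$ coefficientwise for all $e\ni i$. On binary inputs, $|g_i|\le R:=(M_0+1)4^{3d}$.

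Choose an integer $b=O(d)$ with $2^b>2^{5d+1}R$. Add binary slack variables $\eta_{i,0},\dots,\eta_{i,b}$ with home $i$, and set
$$f_i=g_i+P_i\cdot\Big(\sum_{r=0}^b2^r\eta_{i,r}-2^b\Big).$$
There are $O(d^2)$ variables in total, and all coefficients have absolute value $2^{O(d)}$.

**Soundness.** Suppose $\deg f^\xi\le2d$. For each edge $e=\{i,j\}$, congruence (4) gives
$$\Lambda_{e,i}\equiv f_i\equiv f_j\equiv\Lambda_{e,j}\pmod{\pi_e}.$$
By (8), all equations hold. So the formula is satisfiable.

**Completeness.** Evaluate the forms $g_i$ at a solution of the system. Let $f$ be the polynomial of degree at most $d$ with $f(i)=g_i$ for $0\le i\le d$. Its forward differences $\nabla_r$ at $0$ are integers with $|\nabla_r|\le2^dR$. Newton's formula $f(j)=\sum_{r\le d}\nabla_r\binom jr$ shows that $f(j)$ is an integer of absolute value at most $2^{5d}R$ for $0\le j\le4d$.

Let $j>d$. For each edge $e=\{i,j\}$ we have $i\le d$, so (4) and (8) give
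$$f(j)\equiv f(i)=g_i\equiv\Lambda_{e,i}\equiv\Lambda_{e,j}\equiv g_j\pmod{\pi_e}.$$
Hence $(f(j)-g_j)/P_j$ is an integer of absolute value less than $2^b$. For $j\le d$ this quotient is zero. We can therefore choose the slack variables so that $f_j(\xi)=f(j)$ for all $j$. Then $f^\xi=f$. ∎

### 6.4 Detecting the Degree (Proof of Proposition 3)

Let $n=4d$, and write
$$a_i(\xi)=(-1)^i\binom nif_i(\xi)=b_i+\sum_{v:\,i(v)=i}c_v\xi_v .$$
We discard all variables with $c_v=0$. Let $A=\sum_i|b_i|+\sum_v|c_v|$, so that $1\le A\le2^{O(d)}$. For an integer $L\ge2q$, define
$$F_\xi(z)=\sum_{i=0}^na_i(\xi)(z-i)^{-q},\qquad z_l=L(n+l)\quad(1\le l\le3d),\qquad\sigma=2A(q/L)^{3d}.$$

**Lemma 4.** *If $L$ is a sufficiently large constant, then the following holds for all $\xi\in\{0,1\}^M$.*

1. *If $\deg f^\xi\le d$, then $|F_\xi(z_l)|\le\sigma z_l^{-q}$ for all $l$.*
2. *If $\deg f^\xi>2d$, then $|F_\xi(z_l)|\ge2^{d+2}\sigma z_l^{-q}$ for some $l$.*

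*Proof.* Let $\nu_j=\sum_ia_i(\xi)(i/n)^j$, so $|\nu_j|\le A$. Let $u_l=n/(n+l)<1$. The coefficients of $(1-T)^{-q}=\sum_j\beta_jT^j$ are $\beta_j=\prod_{r=1}^j\frac{q+r-1}{r}\in[1,q^j]$. We have
$$z_l^qF_\xi(z_l)=\sum_{j\ge0}\beta_j\nu_jL^{-j}u_l^j .$$
The terms with $j\ge3d$ sum to at most $\sigma$ in absolute value. The others sum to $Q(u_l)$, where $Q(u)=\sum_{j<3d}\beta_j\nu_jL^{-j}u^j$.

If $\deg f^\xi\le d$, then $T^jf^\xi(T)$ has degree less than $n$ for all $j<3d$. By (3), $Q=0$. This proves the first statement.

Now suppose $\deg f^\xi=n-j$ with $0\le j<2d$. Then $\binom Tjf^\xi(T)$ has degree exactly $n$. By (3), the integer $\sum_ia_i(\xi)\binom ij$ is nonzero. The absolute values of the coefficients of the polynomial $\binom{nT}{j}$ sum to $\binom{n+j-1}{j}\le4^n$. Hence $|\nu_r|\ge4^{-n}$ for some $r\le j$. So $Q$ has a coefficient of absolute value at least $4^{-n}L^{-2d}$.

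Put $J=3d$. Since $|u_l-u_{l'}|\ge|l-l'|/(4n)$, Lagrange interpolation bounds every coefficient of $Q$ by $\max_l|Q(u_l)|$ times
$$\sum_{l=1}^J\frac{2^{J-1}(4n)^{J-1}}{(l-1)!\,(J-l)!}=\frac{(16n)^{J-1}}{(J-1)!}\le\exp(16n).$$
Consequently,
$$\max_l|Q(u_l)|\ \ge\ \frac{L^{-2d}}{4^n\exp(16n)}\ =\ \sigma\cdot\frac{L^d}{2A\,q^{3d}\,4^n\exp(16n)} .$$
The last denominator is $2^{O(d)}$ and does not depend on $L$. For a large constant $L$, the right-hand side is at least $2^{d+3}\sigma$. Subtracting the tail proves the second statement. ∎

**Construction.** Fix such an $L$. Let $\lambda=2^{-c_2d}$ for an integer constant $c_2$. Each estimate below requires only that a fixed positive power of $\lambda$ be smaller than a given quantity $2^{-O(d)}$. So all of them hold once $c_2$ is large.

For each variable $v\in\{1,\dots,M\}$, create two sites and a *guard* sensor:
$$y_{v,0}=i(v)+v\lambda,\qquad y_{v,1}=y_{v,0}+c_v\lambda^3,\qquad z'_v=y_{v,0}-\lambda^2 .$$
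These points are distinct and lie in $[0,n+1]$. Let $k=M$ and $S(\xi)=\{y_{v,\xi_v}:1\le v\le M\}$.

Each guard has target $\lambda^{-2p}$ and tolerance $2^{-d-1}\lambda^{-2p}$. The remaining sensors are the points $z=z_l$, with
$$t_z=V_{S(0)}(z)-p\lambda^3F_0(z),\qquad\tau_z=2p\lambda^3\sigma z^{-q},$$
where $0$ denotes the all-zero assignment.

We check that all targets lie in $[0,V_Y(z)]$. The target of the guard $z'_v$ is the contribution of $y_{v,0}$ alone. For $z=z_l$, both $V_{S(0)}(z)$ and $V_Y(z)-V_{S(0)}(z)$ are at least $z^{-p}$, whereas $|p\lambda^3F_0(z)|\le pA\lambda^3\le z^{-p}$. So we have a matching instance, and its height can be taken to be a power of two of size $2^{O(d)}$.

**The guards.** Let $S\subseteq Y$ contain $\kappa_v\in\{0,1,2\}$ sites of $v$. These have distance $\lambda^2$ or $\lambda^2(1+c_v\lambda)$ from $z'_v$. All other sites have distance at least $\lambda/2$. Hence
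$$\big|\lambda^{2p}V_S(z'_v)-\kappa_v\big|=O(A\lambda+M\lambda^p)\le2^{-d-1}.$$
If $\kappa_v=1$, the guard contributes at most $1$ to $E(S)$. Otherwise it contributes at least $4^d$. Thus $E(S)\ge4^d$ unless $S=S(\xi)$ for some $\xi$.

**The distant sensors.** Let $z=z_l$. By the mean value theorem,
$$V_{S(\xi)}(z)-V_{S(0)}(z)=p\lambda^3\sum_vc_v\xi_v(z-\tilde y_v)^{-q}$$
for points $\tilde y_v\in[0,n+1]$ with $|\tilde y_v-i(v)|\le(M+1)\lambda$. The function $y\mapsto(z-y)^{-q}$ is $q$-Lipschitz on $[0,n+1]$. Therefore
$$\big|V_{S(\xi)}(z)-t_z-p\lambda^3F_\xi(z)\big|\le pqA(M+1)\lambda^4\le\tau_z/2 .$$

Now apply Proposition 2 and Lemma 4. If the formula is satisfiable, there is a $\xi$ for which every sensor contributes at most $1$ to $E(S(\xi))$. Otherwise, for every $\xi$, some $z=z_l$ satisfies
$$|V_{S(\xi)}(z)-t_z|\ge(2^{d+1}-\tfrac12)\tau_z\ge2^d\tau_z,$$
and so $E(S(\xi))\ge4^d$. ∎

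### 6.5 Lower Bounds (Proofs of Theorem 1 and Corollaries 1 and 2)

*Proof of Theorem 1.* Apply Propositions 2, 3, and 1 in this order, taking $d$ larger than a suitable constant. We obtain $K\le N=O(d^2)$. Let $\Theta_0=\Phi+2^{m+1}|Z|+1$. If the formula is satisfiable, then $\phi^{OPT}\le\Theta_0$. Otherwise, $\phi^{OPT}\ge\Phi+4^d-1\ge\Theta_0+5$.

The weights and $\Theta_0$ are given by formulas of constant depth. These consist of products, sums of polynomially many terms, and fixed rational powers of numbers between $2^{-O(d)}$ and $2^{O(d)}$. They can therefore be evaluated to $O(d)$ binary places in polynomial time.

The inverse weights and $\phi^{OPT}$ are at most $2^{O(d)}$. So we can round the weights to $O(d)$ binary places with a relative error small enough that $\phi^{OPT}$ changes by at most $1$. Compute an integer $\Theta\in[\Theta_0+1,\Theta_0+3]$. The two cases now give $\phi^{OPT}\le\Theta$ and $\phi^{OPT}\ge\Theta+1$, where $1\le\Theta\le2^{O(d)}$.

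Finally, translate the points, and multiply points and weights by their common denominators, so that they become positive integers of $O(d)$ bits. This multiplies all costs by the same integer, and we multiply $\Theta$ by it as well. Since $d=\Theta(\sqrt s)$, the theorem follows. ∎

*Proof of Corollary 1.* NP-hardness is immediate from Theorem 1. We may assume that $c\ge3$. Put $\gamma=2^{-\lceil c\sqrt s\rceil}$ and $\epsilon=\gamma/2\le1/N$. Computing a $(1+\epsilon)$-approximation and evaluating (1) with relative error $\gamma/10$ decides the formula. We have $N=O(s)$, $\log^2(1/\epsilon)=\Theta(s)$, and $\log N=O(\log\log(1/\epsilon))$. So both stated runtimes are $2^{o(s)}$. ∎

*Proof of Corollary 2.* The upper bound follows from Theorem 2. For the lower bound, take the instance of Theorem 1, and let $\gamma$ be as above. Multiply the weights and $\Theta$ by $2^{\lceil\sqrt s\rceil}$. The total weight is then $N'=2^{\Theta(\sqrt s)}$.

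Let $T=\lceil12N'^{3/2}/\gamma\rceil$. Replace each point $x$ by the unweighted points $Tx+1,\dots,Tx+w_x$. This gives $N'$ distinct positive integers of size $N'^{O(1)}$. Let $\phi'$ be their optimal cost.

By (1), the multiset with $w_x$ copies of each $Tx$ has optimal cost $T^2\phi^{OPT}$. The new set arises from it by moving each point by at most $N'$. Fix any means and memberships. Since $\sum_kr_{xk}^m\le1$, Minkowski's inequality shows that the move changes the square root of the cost by at most $N'^{3/2}$. Hence
$$\big|\sqrt{\phi'}-T\sqrt{\phi^{OPT}}\big|\le N'^{3/2}\le T\sqrt\Theta\,\gamma/12 .$$
So $\sqrt{\phi'}\le T\sqrt\Theta(1+\gamma/12)$ if the formula is satisfiable. Otherwise, using $\sqrt{1+\gamma}\ge1+\gamma/3$, we get $\sqrt{\phi'}\ge T\sqrt\Theta(1+\gamma/4)$.

For a large constant $c'$, a $(1+N'^{-c'})$-approximation distinguishes these cases. The construction takes time $2^{O(\sqrt s)}$, and $2^{o(K)}N'^{\,o(\log N')}=2^{o(s)}$. ∎

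### 6.6 The Approximation Scheme (Proofs of Lemma 1 and Theorem 2)

*Proof of Lemma 1.* For $a\in I$, let $R(a)=r+\min\{a-\min I,\ \max I-a\}$. Then $r\le R(a)\le(N+1)r$, and $|v-a|\ge R(a)$ for every admissible $v$.

Cover $I$ from left to right by consecutive pieces $[a,a+\ell_a)$ with $\ell_a=R(a)/(2q)$. From one piece to the next, $R$ is multiplied by $1+1/(2q)$ within the left half of $I$, and by $1-1/(2q)$ within the right half. So there are $O(\log N)$ pieces.

Write $(1-T)^{-p}=\sum_jb_jT^j$, where $0\le b_j\le q^j$. For $u$ in the piece starting at $a$,
$$|u-v|^{-p}=\sum_{j\ge0}\Big(\frac{u-a}{\ell_a}\Big)^j\cdot b_j\Big(\frac{\ell_a}{v-a}\Big)^j|v-a|^{-p}.$$
Let $\alpha_{a,j}(u)$ be the first factor on this piece and zero elsewhere. Let $\beta_{a,j}(v)$ be the rest of the term. Then $|\beta_{a,j}(v)|\le2^{-j}\operatorname{dist}(v,I)^{-p}$. It suffices to keep the terms with $j\le\lceil\log_2(1/\delta)\rceil$. ∎

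We now prove Theorem 2. We may assume $K<N$, since otherwise the optimal cost is zero.

**Candidate means.** Let $\gamma=1/\lceil10/\epsilon\rceil$ and
$$\mathcal G=\{x+t\gamma^2(x'-x)\ :\ x,x'\in X,\ t\in\mathbb Z,\ |t|\le\gamma^{-2}\}.$$
Then $X\subseteq\mathcal G$ and $|\mathcal G|=O(N^2/\epsilon^2)$.

**Claim 1.** *Some multiset of $K$ candidates costs at most $\exp(\epsilon/4)\,\phi^{OPT}$.*

*Proof.* We have $(1-\gamma)^{-2}\le\exp(\epsilon/4)$. By homogeneity, it suffices to find for each $\mu\in\mathbb R$ a candidate $y$ with $|x-y|\le|x-\mu|/(1-\gamma)$ for all $x\in X$. Let $x_0\in X$ be closest to $\mu$, and let $\rho=|x_0-\mu|$.

If some $x'\in X$ satisfies $\rho<|x'-x_0|<\rho/\gamma$, then there is a candidate $y$ with $|y-\mu|\le\gamma^2|x'-x_0|\le\gamma\rho\le\gamma|x-\mu|$ for all $x$. This suffices.

Otherwise take $y=x_0$. If $|x-x_0|\le\rho$, then $|x-y|\le|x-\mu|$. If $|x-x_0|\ge\rho/\gamma$, then $|x-\mu|\ge(1-\gamma)|x-y|$. ∎

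**Blocks.** We merge the candidates into *blocks*, starting from singletons. There are two kinds of events.

- A candidate $y\notin X$ joins the block of a closest input point at time $\operatorname{dist}(y,X)$.
- For consecutive input points $x<x'$, their blocks merge at time $(x'-x)/2$.

We process the $|\mathcal G|-1$ events in order of time. In case of ties, events of the first kind come first.

Consider a block $\mathcal B$ formed at time $r$. Let $I$ be the convex hull of $X\cap\mathcal B$, and let $I'=I+[-r,r]$.

**Claim 2.** *The interval $I'$ contains $\mathcal B$ and has length at most $2Nr$. Every $x\in X\setminus\mathcal B$ satisfies $\operatorname{dist}(x,I')\ge r$. Every $y\in\mathcal G\setminus\mathcal B$ satisfies $\operatorname{dist}(y,I)\ge r$.*

*Proof.* The input points in $\mathcal B$ are consecutive. The gaps between them have length at most $2r$, and the adjacent gaps have length at least $2r$. Each candidate that has already joined a block is within distance $r$ of an input point of that block.

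These facts imply all assertions except the last one for a candidate $y\notin X$ whose event is still pending. Such a $y$ has $\operatorname{dist}(y,X)\ge r$. It lies outside $I$, because the candidates in a gap are processed before that gap. Hence $\operatorname{dist}(y,I)\ge r$. ∎

**Pruning.** Let $\delta>0$ be a small rational number, and put $\eta=\delta(2N+1)^q$. We assume $\eta\le1/2$. We write $S+T$ for the sum of multisets.

**Claim 3.** *Let $\mathcal S'$ be a family of multisets over $\mathcal B$, each of size at most $K$. One can compute a subfamily $\mathcal S$ of size at most $Q=2^{O(\log N\log^2(1/\delta))}$, in time polynomial in $Q$, $|\mathcal S'|$, and the bit length of the data, with the following property. For every $S\in\mathcal S'$ and every multiset $T$ over $\mathcal G\setminus\mathcal B$ with $|S|+|T|=K$, some $S^*\in\mathcal S$ satisfies $|S^*|=|S|$ and*
$$\phi_X(S^*+T)\le(1+O(\eta))\,\phi_X(S+T).$$

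*Proof.* Apply Lemma 1 to $I$ and to $I'$, obtaining $\alpha_j,\beta_j$ and $\alpha'_j,\beta'_j$. We pad with zeros so that both lists have the same length $h$.

The *signature* of $S$ consists of $|S|$ and the $h$ integers $\lfloor\frac h\delta\sum_{y\in S}\alpha'_j(y)\rfloor$. A *profile* is a vector $a\in\mathbb Z^h$ with all $|a_j|\le Kh/\delta$. It defines
$$U_a(x)=\max\Big\{0,\ \frac\delta h\,r^{-p}\sum_ja_j\alpha_j(x)\Big\},\qquad\phi_a(S)=\sum_{x\in X\cap\mathcal B}w_x\big(V_S(x)+U_a(x)\big)^{-\theta}.$$

We keep the empty multiset if it occurs in $\mathcal S'$. For every other signature that occurs and every profile $a$, we keep one member with this signature that minimizes $\phi_a$ up to a factor $1+\eta$. There are $(Kh/\delta)^{O(h)}$ such pairs, which gives the size bound.

Signatures and the sums $\sum_ja_j\alpha_j(x)$ are computed exactly. The rest of the evaluation of $\phi_a$ involves only sums, products, and rational powers of nonnegative numbers. So it can be done with relative error $\eta/3$ in polynomial time.

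Now let $S\neq\emptyset$ and $T$ be given. Obtain $a_j$ by rounding $\frac h\delta r^p\sum_{y\in T}\beta_j(y)$ toward zero. By Claim 2, $a$ is a profile. Let $S^*$ be the member kept for $a$ and the signature of $S$.

*Points inside the block.* For $x\in X\cap\mathcal B$, Lemma 1 gives $|U_a(x)-V_T(x)|\le(K+1)\delta r^{-p}$. Every nonempty multiset $S'$ over $\mathcal B$ has $V_{S'}(x)\ge(2Nr)^{-p}$. So $V_{S'}(x)+U_a(x)$ is within a factor $1\pm\eta$ of $V_{S'+T}(x)$. Apply this to $S^*$ and to $S$, and use $\phi_a(S^*)\le(1+\eta)\phi_a(S)$. Replacing $S$ by $S^*$ then increases the total cost of these points by a factor of at most $(1+\eta)^m(1-\eta)^{-\theta}$.

*Points outside the block.* For $x\in X\setminus\mathcal B$, equality of the signatures and Lemma 1 give
$$|V_S(x)-V_{S^*}(x)|\le(2K+1)\,\delta\operatorname{dist}(x,I')^{-p}.$$
By Claim 2, $V_S(x)\ge\big((2N+1)\operatorname{dist}(x,I')\big)^{-p}$. Hence $V_{S^*}(x)\ge(1-\eta)V_S(x)$. So the cost of $x$ increases by a factor of at most $(1-\eta)^{-\theta}$. ∎

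**The algorithm.** Each block stores a table of multisets. The table of a singleton $\{y\}$ contains the multisets with $0,\dots,K$ copies of $y$. At each event, we form all sums of size at most $K$ from the two tables involved, and prune them by Claim 3. From the final table we output a member of size $K$ whose cost is minimal up to a factor $1+\eta$.

For the analysis, start with the solution from Claim 1. We maintain the invariant that its restriction to each current block belongs to the table of that block. This holds initially. After an event, Claim 3 restores it while increasing the cost by a factor $1+O(\eta)$.

Choose $\delta=(\gamma/N)^{c_3}$ for a large integer constant $c_3$. Then all events and the final selection together lose a factor $(1+O(\eta))^{|\mathcal G|}\le\exp(\epsilon/4)$. The output costs at most $\exp(\epsilon/2)\,\phi^{OPT}\le(1+\epsilon)\phi^{OPT}$. Finally, $Q=N^{O(\log^2(N/\epsilon))}$, which gives the claimed runtime. ∎
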